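\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Outlier Robust PCA and Regression\\ from Low-Dimensional Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how well the covariance structure of contaminated Gaussian data can be learned by examining $k$ of the $p$ coordinates at a time. The base learners in the online robust learning approach of Feng, Xu and Mannor have $k=2$. For every pair of well-conditioned covariance matrices, we determine the outlier fraction needed to make all their $k$-dimensional marginals coincide. It is an explicit factorization norm of their difference, up to a factor $\min\{k,\sqrt{\log p}\}$ that cannot be dropped. We deduce the minimax bias of principal component analysis (PCA) and of linear regression up to absolute constants, for every $k$. For pairwise methods, outlier fraction $\lambda$ and a constant eigengap, the optimal Frobenius error of rank-$d$ PCA is $\min\{\lambda p,\sqrt{\lambda p},\sqrt d\}$. The rate $\lambda\sqrt{dp}$ stated for online robust PCA is therefore out of reach of all pairwise methods, while the rate $\lambda\sqrt p$ stated for regression is the best that they allow. We also find, up to logarithms, the optimal PCA error of an online learner that reads $k$ coordinates from each of polynomially many samples.
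\end{abstract}

\section{Introduction}

A cheap way to make a multivariate method robust is to robustify its covariance matrix one entry at a time. This practice raises two questions: (1) how accurate can the result be, if both the entrywise statistics and their post-processing are chosen optimally? And (2) how much is gained by examining $k$ coordinates together rather than two?

Pairwise estimators go back at least to \cite{gk} and remain popular in high dimensions \cite{oc,lt,rr}. The online robust learning (ORL) approach of Feng, Xu and Mannor \cite{fxm} uses them in both of its applications. On each mini-batch it computes trimmed inner products \cite{ccm}, between two coordinates for PCA, and between a coordinate and the response for regression. With outlier fraction $\lambda$ in dimension $p$, its stated errors tend to $O(\lambda\sqrt{dp})$ for a $d$-dimensional subspace and to $O(\lambda\sqrt p)$ for regression as the batches grow in size and number.

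Such guarantees concern particular estimators, and the classical lower bounds do not say whether they can be improved. An unrestricted estimator has dimension-free error \cite{cgr,dkk}. Its limit is set by the total variation distance, which for well-conditioned centered Gaussians is the Frobenius distance between the covariances, up to constants and truncation at one \cite{dmr}. Among works on partially observed samples, \cite{gonen} studies PCA without outliers, \cite{hr} studies robust means when an adversary selects the missing entries, and \cite{miss} analyzes clipped second-moment estimates under random masking.

In this work, we find the quantity that replaces the Frobenius distance when only $k$-dimensional marginals are available. It is the factorization norm $\gamma_2$ at $k=2$, and it reaches the Frobenius norm at $k=\sqrt p$. It can be far larger than the distance visible in any one marginal, because a single outlier distribution has to falsify all the marginals at once.

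Several ingredients come from complexity theory. The duality between equal marginals and bounded polynomials is that of \cite{bivw}. Forrelation \cite{aa} shows that a bounded quadratic polynomial can detect Gaussian correlations that are invisible in small sets of coordinates, and \cite{aaiks} relates such polynomials to Grothendieck's inequality. Bernstein's inequality is a standard tool for bounding their low-order coefficients; see \cite{iyer}. Our test was suggested by the quantum mean estimator of \cite{ko}, which reads off a mean as an eigenvalue. Our finite-sample lower bound uses moment matching, in the spirit of \cite{vkvk,bmtw}.

The paper has three contributions. First, we characterize which pairs of Gaussians can be confused, for every $k$. Second, we obtain the minimax bias of PCA and regression without logarithmic losses, which shows how far the two applications of ORL can be improved. Third, we show that an online learner with polynomially many samples obeys a different law.

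\section{Preliminaries}

\subsection{Problem Set-up}
Write $\cN_\Sigma=\cN(0,\Sigma)$ and $\cS=\{\Sigma:\frac12I\preceq\Sigma\preceq2I\}$. Samples in $\R^p$ are drawn from
\begin{equation}\label{eq:huber}
(1-\lambda)\cN_\Sigma+\lambda Q,\qquad \Sigma\in\cS,
\end{equation}
where the outlier distribution $Q$ is arbitrary. Fix $2\le k\le p$ and put
\[
\eta=\min\{1,k^2/p\}.
\]
An \emph{estimator of order $k$} is any function of the $\binom pk$ coordinate marginals of \eqref{eq:huber}, which it knows exactly. The \emph{minimax bias of order $k$} is the smallest worst-case error of such an estimator. The population value of a trimmed inner product depends on one bivariate marginal, so the population versions of both base learners in \cite{fxm} have order $2$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $\lambda_0>0$ is a small absolute constant. We write $\|\cdot\|$ for the Euclidean norm, the operator norm, or the total variation mass of a signed measure. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\mu f=\int f\,d\mu$.

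\subsection{Marginal Total Variation}
Call two distributions $\mu,\mu'$ \emph{confusable} if, for some $Q,Q'$, the mixtures $(1-\lambda)\mu+\lambda Q$ and $(1-\lambda)\mu'+\lambda Q'$ have the same $k$-dimensional marginals. The minimax bias lies between one half of and the full supremum of the parameter distance over confusable pairs. Indeed, an estimator gives the same answer on both members of a pair, and it can always return a parameter consistent with its input.

\begin{definition}[Marginal Total Variation]
Let $\cF_k$ consist of the functions $f:\R^p\to[-1,1]$ that are finite sums of bounded measurable functions of at most $k$ coordinates each. Set
\[
\TV_k(\mu,\mu')=\tfrac12\sup_{f\in\cF_k}|\mu f-\mu'f|.
\]
\end{definition}

\begin{lemma}\label{lem:dual}
$\mu$ and $\mu'$ are confusable if and only if $\TV_k(\mu,\mu')\le\lambda/(1-\lambda)$.
\end{lemma}

Only the sum $f$ must be bounded by one, and its terms may cancel. The bound must hold at every point, since an outlier can be placed anywhere.

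\section{Robust Testing from Marginals}

This section introduces the norm that governs $\TV_k$ and the test that attains it.

\begin{definition}[Factorization Norm of Order $k$]
For a matrix $X$ with $p$ rows, let $\|X\|_{(k)}$ be the Frobenius norm of its $\min\{k^2,p\}$ longest rows. For a symmetric $p\times p$ matrix $\Delta$, set
\[
\nu_k(\Delta)=\inf\big\{\|X\|_{(k)}\|Y\|_{(k)}+\|B\|_{(k)}:\ \Delta=XY^\top+B+B^\top\big\}.
\]
\end{definition}

The two terms price two ways of changing a covariance. The first changes the latent factors. The second shifts each coordinate by a linear function of the sample.

If $k^2\ge p$, then $\nu_k(\Delta)=\frac12\|\Delta\|_F$. At the other end, let $\gamma_2(\Delta)$ be the minimum of $\max_i\|X_i\|\max_j\|Y_j\|$ over $\Delta=XY^\top$, where $X_i,Y_j$ are rows. Writing $B=BI^\top$ shows that $\nu_2\asymp\gamma_2$.

Let $W=\{w\in[0,1]^p:\sum_jw_j\le k^2\}$. A \emph{witness} is a pair $(D,U)$ with
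\[
D=\mathrm{diag}(\sqrt w)\text{ for some }w\in W,\qquad U=U^\top,\qquad\|U\|\le1,\qquad\|UD\|_F\le1.
\]
Let $\nu^*(\Delta)$ be the maximum of $\ip{DUD}{\Delta}$ over all witnesses.

\begin{lemma}\label{lem:witness}
$\frac12\nu^*(\Delta)\le\nu_k(\Delta)\le6\nu^*(\Delta)$.
\end{lemma}

A witness suggests the statistic $z^\top Uz$, where $z$ is $D$ times a bounded coordinatewise transform of the sample. An outlier can push this statistic to order $k^2$. A bounded univariate polynomial of degree $k$ has constant slope only near the ends of such a range, so clipping the statistic does not work in general. We use instead the fact that $h+z^\top Uz$ is the second-order approximation to an eigenvalue of
\begin{equation}\label{eq:H}
H(z)=\begin{pmatrix}h&z^\top\\ z&-U^{-1}\end{pmatrix}.
\end{equation}
If $U$ is singular, we restrict it, and project $z$, to its range. The matrix $H(z)$ is affine in $z$ and moves by only $O(k)$, so it can be clipped at degree $k$. Fix a smooth real function $\chi$ supported in $[-1,1]$ with $\int t\chi(t)\,dt=1$, and let $\phi(\zeta)=\int\chi(t)\sin(t\zeta)\,dt$. Algorithm~\ref{alg:test} gives the resulting test.

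\begin{algorithm}[h]
\caption{A test of order $k$ between $\cN_\Sigma$ and $\cN_{\Sigma+\Delta}$}\label{alg:test}
\begin{algorithmic}
\STATE \textbf{Input}: A witness $(D,U_0)$ attaining $\nu^*=\nu^*(\Delta)$, a small absolute constant $\epsilon$.
\STATE Set $s=\epsilon/\max\{1,\nu^*\}$ and $U=sU_0$.
\STATE Set $z(x)=\epsilon^2D\sin(\epsilon x)$, with the sine taken coordinatewise.
\STATE Set $h=-\E_{x\sim\cN_\Sigma}\,z(x)^\top Uz(x)$.
\STATE Let $F(z)$ be the top left entry of $\phi(H(z))$, and $F_k$ its Taylor polynomial of degree $k$ at $0$.
\STATE \textbf{Output}: The function $x\mapsto F_k(z(x))$.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees and Their Limits}

The main result says that this test achieves $\nu_k$ and that no other test does much better.

\begin{theorem}\label{thm:main}
For all $2\le k\le p$ and $\Sigma,\Sigma'\in\cS$, with $\Delta=\Sigma'-\Sigma$,
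\[
\min\{1,\nu_k(\Delta)\}\ \lesssim\ \TV_k(\cN_\Sigma,\cN_{\Sigma'})\ \lesssim\ \min\{k,\sqrt{\log p}\}\;\nu_k(\Delta).
\]
For infinitely many $p$ there are $k$ and $\Sigma\ne\Sigma'$ with $\TV_k\gtrsim\sqrt{\log p}\;\nu_k(\Delta)$.
\end{theorem}

For $k=2$ the two sides agree. Pairwise statistics locate the covariance matrix within a $\gamma_2$-ball of radius $O(\lambda)$, and every alternative in a ball of radius $\Omega(\lambda)$ is confusable with it. This is much stronger than an entrywise error of $O(\lambda)$.

To obtain a bound in terms of the spectrum, take $D=\sqrt\eta I$ and $U=\Delta/\max\{\|\Delta\|,\sqrt\eta\|\Delta\|_F\}$ in Lemma~\ref{lem:witness}. This gives
\begin{equation}\label{eq:spectral}
\nu_k(\Delta)\ge\tfrac12\min\big\{\eta\|\Delta\|_F^2/\|\Delta\|,\ \sqrt\eta\,\|\Delta\|_F\big\}.
\end{equation}

\section{Application Examples}

We now turn to the two problems treated in \cite{fxm}, and then to finite samples. Throughout this section, $0<\lambda\le\lambda_0$.

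\subsection{Robust PCA}
Let $\Sigma=I+\beta P^\star$, where $P^\star$ is an unknown orthogonal projector of rank $d\le p/2$ and $0<\beta\le1$ is the eigengap. The error is $\|\widehat P-P^\star\|_F$, as in \cite{fxm}. Put $\rho=\lambda/\beta$.

\begin{theorem}\label{thm:pca}
The minimax bias of order $k$ is $\asymp\min\{\sqrt d,R^\star\}$, where
\[
R^\star=\begin{cases}\rho/\eta,&\rho\le\eta,\\ \sqrt{\rho/\eta},&\eta\le\rho\le1,\\ \rho/\sqrt\eta,&\rho\ge1.\end{cases}
\]
\end{theorem}

In the first regime the outliers tilt one principal direction. In the second they replace a number of directions that is linear in $\lambda$, and in the third a number that is quadratic in $\lambda$. The error reaches the trivial order $\sqrt d$ at $\lambda\asymp\beta\min\{\eta d,\sqrt{\eta d}\}$. With a constant gap, tolerating a constant outlier fraction thus takes $k\asymp\sqrt{p/d}$.

For $k=2$ and $\beta=1$ the rate is $\min\{\lambda p,\sqrt{\lambda p},\sqrt d\}$. At $\lambda=d/p$ it exceeds $\lambda\sqrt{dp}$ by a factor $\sqrt{p/d}$. Hence no estimator of order $2$ attains the outlier term of \cite[Theorem~1]{fxm} with a constant independent of $p$. The discrepancy arises because the argument there applies the Davis--Kahan theorem to an outlier bound that holds only entrywise.

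\subsection{Robust Linear Regression}
Let the last coordinate be the response $y$ and the others the covariates $x$. The target is $\theta^\star=\Sigma_{xx}^{-1}\Sigma_{xy}$, and the error is Euclidean.

\begin{theorem}\label{thm:lr}
The minimax bias of order $k$ is $\asymp\min\{1,\lambda/\sqrt\eta\}$ over the matrices in $\cS$ with $\Sigma_{xx}=I$. Over all of $\cS$ it is $\asymp\min\{1,\lambda/\eta\}$.
\end{theorem}

So the term $\lambda\sqrt p$ in \cite[Theorem~2]{fxm} cannot be improved by any processing of pairwise statistics. The identity design assumed in its proof is essential: without it, the best pairwise rate is $\lambda p$.

\subsection{Online PCA with Limited Attributes}
An \emph{online learner of order $k$} receives $N$ independent samples from \eqref{eq:huber}. Before each one arrives, it selects $k$ coordinates, using its past observations and private randomness, and it sees only those. Its error is the smallest radius that it guarantees with probability $2/3$.

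\begin{theorem}\label{thm:online}
In the setting of Theorem~\ref{thm:pca}, let $N\ge(p/\lambda)^7$ and
\[
\mathcal E=\min\big\{\sqrt d,\ \sqrt{\rho p},\ \rho p/k\big\}.
\]
Some online learner of order $k$ has error $\lesssim\mathcal E$, and every such learner has error $\gtrsim\mathcal E/\log^{5/2}N$.
\end{theorem}

With polynomially many samples, the error therefore becomes trivial at $\lambda\approx\beta\max\{d,k\sqrt d\}/p$, up to logarithms. This threshold has a plateau: reading $\sqrt d$ coordinates per sample is essentially no better than reading two. The gains in Theorem~\ref{thm:pca} that are polynomial in $p$ require superpolynomially many samples.

\section{Proofs}

\subsection{Technical Lemmas}
We use the following classical inequalities.

\begin{lemma}\label{lem:classical}
\begin{enumerate}
\item[(i)] \emph{(Bernstein, Markov)} If an exponential sum with frequencies in $[-m,m]$ is bounded by $1$ on $\R$, its $j$th derivative is bounded by $m^j$. If a polynomial of degree $n$ is bounded by $1$ on $[0,1]$, its derivative at $t\in[0,1]$ is bounded by $\min\{2n^2,n/\sqrt{t(1-t)}\}$.
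\item[(ii)] \emph{(Grothendieck)} If $|u^\top Mv|\le1$ for all $u,v\in[-1,1]^p$, then $|\ip MA|\le2\gamma_2(A)$ for all $A$.
\item[(iii)] \emph{(Schur)} The entrywise product satisfies $\|A\circ U\|\le\gamma_2(A)\|U\|$.
\item[(iv)] \emph{(Poincar\'e)} Under $\cN_\Sigma$, $\mathrm{Var}f\le\|\Sigma\|\,\E\|\nabla f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Equal marginals give $(1-\lambda)|\mu f-\mu'f|=\lambda|Q'f-Qf|\le2\lambda$ for $f\in\cF_k$.

Conversely, consider $f\mapsto\mu f-\mu'f$ on sums of continuous functions of $k$ coordinates of $[-\infty,\infty]^p$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $A$ with $\|A\|\le2\TV_k\le2\lambda/(1-\lambda)$. This measure has total mass zero and the same $k$-dimensional marginals as $\mu-\mu'$. Mapping each infinite coordinate to $0$ preserves these properties, so we may take $A$ on $\R^p$. Define $Q'$ and $Q$ by adding a common positive measure to $\frac{1-\lambda}\lambda A^+$ and $\frac{1-\lambda}\lambda A^-$, so that both have mass one. The two mixtures then differ by
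\begin{equation}\label{eq:mix}
(1-\lambda)(\mu-\mu'-A),
\end{equation}
whose $k$-dimensional marginals vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Note that $\|X\|_{(k)}=\max_{w\in W}\|DX\|_F$. For any witness and any decomposition,
$\ip{DUD}\Delta\le\|DX\|_F\|DY\|_F+2\|DB\|_F$. Thus $\nu^*\le2\nu_k$.

For the converse, consider the convex set of pairs $(Z,B)$ with
\[
Z=\begin{pmatrix}Z_1&A\\A&Z_2\end{pmatrix}\succeq0,\qquad A=\Delta-B-B^\top,
\]
and the payoff $\Phi=\frac12\mathrm{tr}\,D^2(Z_1+Z_2)+\|DB\|_F$. It is continuous, convex in $(Z,B)$ and concave in $w$. If $w$ is strictly positive, minimizing the first term over $Z_1,Z_2$ gives $\|DAD\|_*$. Then, by norm duality,
\[
\inf\Phi=\max_{U=U^\top,\,\|U\|\le1}\ \inf_B\big\{\ip{DUD}\Delta-2\ip{UD}{DB}+\|DB\|_F\big\}\le\nu^*,
\]
because the inner infimum is $-\infty$ unless $\|UD\|_F\le\frac12$. Every $w\in W$ is at most twice a strictly positive element of $W$, so $\inf\Phi\le2\nu^*$ for all $w$. By Sion's minimax theorem, for each $a>2\nu^*$ a single pair $(Z,B)$ has $\Phi\le a$ for all $w$. Factor $Z$ so that $Z_1=XX^\top$, $Z_2=YY^\top$ and $A=XY^\top$. Then $\|X\|_{(k)}^2,\|Y\|_{(k)}^2\le2a$ and $\|B\|_{(k)}\le a$, so $\nu_k\le3a$.
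\end{proof}

For $f\in\cF_k$ and $\Sigma\in\cS$, let $M=M(f,\Sigma)$ be the Hessian at $a=0$ of $a\mapsto\E_{x\sim\cN_\Sigma}f(x+a)$. Along $\Sigma_t=\Sigma+t\Delta$, the heat equation gives
\begin{equation}\label{eq:heat}
\frac d{dt}\cN_{\Sigma_t}f=\tfrac12\ip{M(f,\Sigma_t)}\Delta .
\end{equation}
Upper bounds on $\TV_k$ thus follow from bounds on $M$.

\begin{lemma}\label{lem:hessian}
For all matrices $X,Y,B$ of compatible sizes,
\begin{enumerate}
\item[(a)] $|\ip M{XY^\top}|\lesssim\|X\|_{(k)}\|Y\|_{(k)}$;
\item[(b)] $|\ip MB|\le4\|B\|_F$;
\item[(c)] $|\ip MB|\lesssim\min\{k,\sqrt{\log p}\}\|B\|_{(k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g,g'$ be independent standard Gaussian vectors, $\varphi$ the standard normal density, and $n(u)=\min\{\|u\|,k\|u\|_\infty\}$. We first record that
\begin{equation}\label{eq:first}
|\E f(g)\ip ug|\le n(u)\qquad(f\in\cF_k).
\end{equation}
The bound $\|u\|$ is Cauchy--Schwarz. For the other bound, convexity lets us assume $u\in\{\pm1\}^p$. Integrate $f$ against the product of the probability densities $(\cos\frac t2+u_jx_j\sin\frac t2)^2\varphi(x_j)$. The result is a trigonometric polynomial in $t$ of degree at most $k$, bounded by $1$, whose derivative at $0$ is $\E f(g)\ip ug$. Bernstein's inequality gives \eqref{eq:first}.

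Write $x=g/2+g'/2+\xi$ with an independent $\xi\sim\cN_{\Sigma-I/2}$. Then $M=4\E[f(x)gg'^\top]$. For fixed $\xi$, the function $g'\mapsto\E_g[f(x)\ip ug]$ lies in $n(u)\cF_k$ by \eqref{eq:first}. A second use of \eqref{eq:first}, and separately a single use with $u=Bg'$, give
\begin{equation}\label{eq:second}
|u^\top Mv|\le4n(u)n(v),\qquad|\ip MB|\le4\E\,n(Bg').
\end{equation}
This proves (b).

For (a), normalize $\|X\|_{(k)}=\|Y\|_{(k)}=1$. Split off the longest rows to write $X=X'+X''$, where $\|X'\|_F\le1$ and the rows of $X''$ have length at most $1/k$. Split $Y$ likewise. Then $|\ip M{X'Y'^\top}|\le\|M\|\le4$, and $|\ip M{X''Y''^\top}|\le8$ by Grothendieck's inequality. Also $\|Mu\|\le4k$ on $[-1,1]^p$, so the same inequality gives $\|MX''\|_F^2=\ip{M^2}{X''X''^\top}\le32$, and similarly for $Y''$. Each cross term is therefore at most $\sqrt{32}$.

For (c), normalize and split $B$ in the same way. Part (b) handles $B'$. For $B''$, \eqref{eq:second} gives the bound $4k\,\E\|B''g'\|_\infty\le4\sqrt{2\log(2p)}$. Grothendieck's inequality gives the bound $8k^2\gamma_2(B'')\le8k$.
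\end{proof}

The next lemma removes the logarithm for the matrices that we need in PCA.

\begin{lemma}\label{lem:blocks}
Let $u_1,\dots,u_r$ be the unit vectors proportional to the indicators of $r$ disjoint sets of size $q$. If $\tau=k/\sqrt q\ge1$, then $|\sum_iu_i^\top Mu_i|\lesssim\tau$.
\end{lemma}
\begin{proof}
Write $x=\frac12(g+\sum_is_iu_i)+\xi$, where $g$, $s$ and $\xi$ are independent Gaussian vectors and the first two are standard. This is possible as $\Sigma\succeq I/2$. Then $u_i^\top Mu_i=4\E[f(x)(s_i^2-1)]$. Fix $\xi$ and put $J(s)=\E_gf(x)$. We must bound $\sum_i\E[J(s)(s_i^2-1)]$.

\emph{Step 1: two values per block.} Fix $s^0,s^1\in\R^r$ with $\|s^0-s^1\|_\infty\le L$, where $L\ge1$. For $b\in\{0,1\}^r$, let $s^b=(s_i^{b_i})_i$. We claim that, for independent Bernoulli$(\pi)$ bits $b_i$,
\begin{equation}\label{eq:bits}
\Big|\frac d{d\pi}\E_bJ(s^b)\Big|\lesssim\frac{\tau L}{\sqrt{\pi(1-\pi)}}.
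\end{equation}
The square roots of the densities of $\cN(s_i^0/\sqrt q,1)$ and $\cN(s_i^1/\sqrt q,1)$ are unit vectors in $L^2$. Their angle $\alpha_i$ satisfies $\cos\alpha_i\ge e^{-L^2/(8q)}$. Since $\cos\alpha\le e^{-\alpha^2/2}$ for acute $\alpha$, we get $\alpha_i\le L/(2\sqrt q)$. Move by an angle $t_i$ along a great circle from the first vector towards the second, and square to obtain a probability density. Give this density to each coordinate of $g+\sum_is_iu_i$ in block $i$, independently. The expectation of $f$ becomes a trigonometric polynomial $\widetilde J(t_1,\dots,t_r)$, bounded by $1$, with $J(s^b)=\widetilde J(\alpha\circ b)$.

Each term of $f$ involves at most $k$ coordinates. Hence $t\mapsto\widetilde J(t\,\alpha\circ b)$ has frequencies at most $2k\max_i\alpha_i\le m:=\tau L$. Taylor expansion and Bernstein's inequality give $J(s^b)=\sum_jJ_j(b)$, where $J_j$ is a polynomial of degree at most $j$ and $|J_j|\le m^j/j!$ on $\{0,1\}^r$. For $j>6m$ this bound is at most $2^{-j}$, so the sum of the terms with $j\le6m$ is bounded by $2$. The expectation of a polynomial of degree $j$ in $b$ has degree at most $j$ in $\pi$. By Lemma~\ref{lem:classical}(i), the derivative in \eqref{eq:bits} is at most $(12m+\sum_jj2^{-j})/\sqrt{\pi(1-\pi)}$, as claimed.

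\emph{Step 2: summing over shells.} Write $(1-t^2)\varphi(t)\mathbf 1_{|t|\le1}=c_0a_0(t)$ and $(t^2-1)\varphi(t)\mathbf 1_{\ell<|t|\le\ell+1}=c_\ell a_\ell(t)$ for $\ell\ge1$, where the $a_\ell$ are probability densities. Then $\sum_{\ell\ge1}c_\ell=c_0=2\varphi(1)\in(\frac14,\frac12)$, and
\begin{equation}\label{eq:shell}
(t^2-1)\varphi=\sum_{\ell\ge1}c_\ell(a_\ell-a_0).
\end{equation}
Fix $\ell$ and let $\pi_\ell=c_\ell/(\ell+1)^2$. The function $e=\varphi-\frac14((1-\pi_\ell)a_0+\pi_\ell a_\ell)$ is nonnegative and has mass $\frac34$. Draw the pairs $(s_i^0,s_i^1)$ independently as follows. With probability $\frac34$ the two values are equal and have density $\frac43e$. Otherwise they have densities $a_0$ and $a_\ell$. Then $\|s^0-s^1\|_\infty\le\ell+2$. The density of $s_i^{b_i}$ equals $\varphi$ at $\pi=\pi_\ell$, and its derivative in $\pi$ is $\frac14(a_\ell-a_0)$. By \eqref{eq:bits}, the $\ell$th term of \eqref{eq:shell} contributes
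\[
O\big(c_\ell\tau\ell/\sqrt{\pi_\ell}\big)=O\big(\tau\ell^2\sqrt{c_\ell}\big)
\]
to $\sum_i\E[J(s)(s_i^2-1)]$. The $c_\ell$ have Gaussian decay, so the total is $O(\tau)$.
\end{proof}

\subsection{Proof of the Main Result}

\subsubsection{The Upper Bound on $\TV_k$}
Apply Lemma~\ref{lem:hessian}(a) and (c) to a decomposition $\Delta=XY^\top+B+B^\top$, using that $M$ is symmetric. Then integrate \eqref{eq:heat} over $t\in[0,1]$.

\subsubsection{Analysis of Algorithm~\ref{alg:test}}
Define the norm $|R|_D=\max\{\|R\|,\|RD\|_F,\|DR\|_F\}$, and note that $|R|_D\le k\|R\|$. We first show that $F$ imitates the quadratic form in this norm.

\begin{lemma}\label{lem:F}
The function $F$ and its derivatives of all orders in unit directions are bounded by $\int|\chi|$. Moreover, $\|\nabla F(z)\|\lesssim\|Uz\|$ and
\[
|\nabla^2F(z)-2U|_D\lesssim\big(|h+z^\top Uz|+\|Uz\|^2+\|U\|\big)|U|_D+\|Uz\|^2 .
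\]
\end{lemma}
\begin{proof}
The derivative of $H(z)$ in a unit direction is a constant matrix of norm at most $1$. By Duhamel's formula, a $j$th derivative of $e^{itH(z)}$ is a sum of $j!$ integrals of contractions over a simplex of volume $|t|^j/j!$. Its norm is at most $1$ for $|t|\le1$, which proves the first claim.

The function $\phi$ is entire, has $\phi'(0)=1$, and decays faster than any power in the strip $|\mathrm{Im}\,\zeta|\le1$. Cauchy's formula on the boundary of this strip and the Schur complement formula give
\[
F(z)=\frac1{2\pi i}\oint\phi(\zeta)\,G\,d\zeta,\qquad G=\frac1{\zeta-h-z^\top U_\zeta z},\qquad U_\zeta=U(I+\zeta U)^{-1}.
\]
On the boundary $|\zeta|\ge1$, and $|G|\le1$ because $G$ is an entry of $(\zeta-H(z))^{-1}$. For real $u$ we have $|1+\zeta u|\ge1/|\zeta|$, so $\|(I+\zeta U)^{-1}\|\le|\zeta|$. Since $U_\zeta-U=-\zeta U(I+\zeta U)^{-1}U$, it follows that
\[
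\|U_\zeta z\|\le|\zeta|\|Uz\|,\quad|U_\zeta-U|_D\le|\zeta|^2\|U\||U|_D,\quad|z^\top(U_\zeta-U)z|\le|\zeta|^2\|Uz\|^2 .
\]
The identity $G-\zeta^{-1}=G\zeta^{-1}(h+z^\top U_\zeta z)$ then gives
$|G^2-\zeta^{-2}|\le2|h+z^\top Uz|+2|\zeta|^2\|Uz\|^2$. Finally, $\nabla G=2G^2U_\zeta z$ and
\[
\nabla^2G-2\zeta^{-2}U=2(G^2-\zeta^{-2})U+2G^2(U_\zeta-U)+8G^3(U_\zeta z)(U_\zeta z)^\top .
\]
The last matrix has rank one and $\|D\|\le1$, so its norm $|\cdot|_D$ is at most $8|\zeta|^2\|Uz\|^2$. Integrate against $\phi$, using $\frac1{2\pi i}\oint\phi(\zeta)\zeta^{-2}d\zeta=1$.
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:main}. Let $\epsilon\le1/10$; hidden constants below do not depend on $\epsilon$. We have $\nu^*\le\|U_0D\|_F\|D\Delta\|_F\le2k$, so
\[
|U|_D\le s,\qquad\frac\epsilon{2k}\le s\le\epsilon,\qquad\ip{DUD}\Delta=s\nu^*=\epsilon\min\{1,\nu^*\}.
\]
Symmetrizing a real matrix $R$ does not increase $|R|_D$. The maximality of $\nu^*$ therefore gives
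\begin{equation}\label{eq:opt}
|\ip{DRD}\Delta|\le\nu^*|R|_D .
\end{equation}
Any decomposition of $\Delta$ has $|\Delta_{jj}|\le\|X_j\|\|Y_j\|+2\|B_j\|$. Hence
$(\sum_jD_{jj}^2\Delta_{jj}^2)^{1/2}\le2\nu_k\le12\nu^*$.

Let $\E_t$ denote expectation under $\cN_{\Sigma_t}$ for $t\in[0,1]$, let $z=z(x)$, and let $K=\mathrm{diag}(\cos\epsilon x_j)$. For a smooth function $J$, the Hessian of $x\mapsto J(z(x))$ is
\[
\epsilon^6DK\,\nabla^2J\,KD-\epsilon^4\,\mathrm{diag}\big(D_{jj}\sin(\epsilon x_j)\,\partial_jJ\big).
\]
By \eqref{eq:heat} and Cauchy--Schwarz on the diagonal term,
\begin{equation}\label{eq:drift}
\Big|\frac d{dt}\E_tJ(z)-\frac{\epsilon^6}2\big\langle D\,\E_t[K\nabla^2JK]\,D,\Delta\big\rangle\Big|\le6\epsilon^4\nu^*\,\E_t\|\nabla J\|.
\end{equation}
Note also that $|KRK|_D\le|R|_D$, since $K$ is a contraction commuting with $D$.

\emph{The quadratic form stays small.} The vector $\sin(\epsilon x)$ has mean zero and, by Poincar\'e's inequality, covariance at most $2\epsilon^2I$. Thus $\E_t\|Uz\|^2\le2\epsilon^6s^2$. Applying \eqref{eq:opt} and \eqref{eq:drift} to $J=z^\top Uz$ shows that its mean changes by $O(\epsilon^6s\nu^*)=O(\epsilon)$ over $t\in[0,1]$. Its variance is at most $8\epsilon^6\E_t\|Uz\|^2$, again by Poincar\'e's inequality. So $\E_t|h+z^\top Uz|\lesssim\epsilon$, and Lemma~\ref{lem:F} yields
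\begin{equation}\label{eq:close}
\E_t\|\nabla F\|\lesssim\epsilon^3s,\qquad\E_t|\nabla^2F-2U|_D\lesssim\epsilon s .
\end{equation}

\emph{Truncation.} For every $x$ we have $\|z\|\le\epsilon^2k$. By Taylor's theorem, Lemma~\ref{lem:F}, $k^k/k!\le e^k$ and $k\ge2$, we get $|F_k(z)|\lesssim1$ and
\[
\|\nabla(F_k-F)\|\lesssim(e\epsilon^2)^k\lesssim\frac{\epsilon^4}k,\qquad
|\nabla^2(F_k-F)|_D\lesssim ke^k\epsilon^{2k-2}\lesssim\frac{\epsilon^2}k .
\]
As $s\ge\epsilon/(2k)$, the bounds \eqref{eq:close} also hold for $F_k$. Moreover, $F_k(z(x))$ is a bounded polynomial of degree at most $k$ in the variables $\sin(\epsilon x_j)$. After division by an absolute constant it belongs to $\cF_k$.

\emph{The cosine factors.} We have $\E_t[KUK]-U=A\circ U$, where
\[
A_{ij}=\E_t[(K_{ii}-1)K_{jj}]+\E_t[1\cdot(K_{jj}-1)].
\]
These are inner products in $L^2$, and $\E_t(K_{ii}-1)^2\le2\epsilon^2$. So $\max_{ij}|A_{ij}|\le\gamma_2(A)\le3\epsilon$, and Schur's inequality gives $|A\circ U|_D\le3\epsilon s$.

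Altogether, $|\E_t[K\nabla^2F_kK]-2U|_D\lesssim\epsilon s$. By \eqref{eq:opt} and \eqref{eq:drift},
\[
\frac d{dt}\E_tF_k(z)=\epsilon^6s\nu^*\,(1+O(\epsilon)).
\]
Fix $\epsilon$ small enough and integrate over $t$. This gives $\TV_k\gtrsim\min\{1,\nu^*\}$, and Lemma~\ref{lem:witness} completes the proof of the lower bound.

\subsubsection{The Logarithm Is Needed}
Let $m$ be large and odd, $k=2m$ and $p=m+4^m$. Name the coordinates $y_1,\dots,y_m$ and $x_{a,l}$, for $a\in\{\pm1\}^m$ and $l\le2^m$. Let $B$ have entry $\delta a_i/\sqrt m$ in row $(a,l)$ and column $i$, and zeros elsewhere. Take $\Sigma=I$ and $\Delta=B+B^\top$, so that $\nu_k(\Delta)\le k\delta$. Put
\[
b_a=2^{-m}\sum_l\mathrm{sign}\,x_{a,l},\qquad f=\sum_a\mathbf 1\{\mathrm{sign}\,y=a\}\,S(b_a),\qquad S(t)=\sin(m\arcsin t).
\]
Here $S$ is a polynomial of degree $m$, so $f\in\cF_k$. Also $S(t)=mt+O(m^3|t|^3)$ on $[-1,1]$. The derivative of $\cN_{I+\Delta}f$ at $\delta=0$ is
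\[
\sum_{a,l,i}\frac{a_i}{\sqrt m}\E[fx_{a,l}y_i]=\frac2\pi\sqrt m\;2^m\,\E[b_aS(b_a)]=\frac2\pi\sqrt m\,\big(m-O(m^32^{-m})\big).
\]
For small $\delta$ this gives $\TV_k\gtrsim m^{3/2}\delta\gtrsim\sqrt{\log p}\;\nu_k(\Delta)$. Theorem~\ref{thm:main} is proved. \qed

\subsection{Proofs of Application Examples}
By Lemma~\ref{lem:dual} and Theorem~\ref{thm:main}, confusable pairs have $\nu_k(\Delta)\lesssim\lambda$ once $\lambda_0$ is small enough. Conversely, pairs with $\TV_k\le\lambda$ are confusable.

Both PCA lower bounds use the following construction. Let $r\le d$, let $u_1,v_1,\dots,u_r,v_r$ be orthonormal, and put $\Pi_+=\sum_iu_iu_i^\top$ and $\Pi_-=\sum_iv_iv_i^\top$. For each $\sigma\in[0,1]$ there are rank-$d$ projectors $P_\pm$ with
\begin{equation}\label{eq:pair}
P_+-P_-=\sigma(\Pi_+-\Pi_-),\qquad\|P_+-P_-\|_F=\sigma\sqrt{2r}.
\end{equation}
To see this, write $\sigma=\sin2\alpha$. Let $P_\pm$ project onto the span of the vectors $(u_i+v_i)\cos\alpha\pm(u_i-v_i)\sin\alpha$ and of $d-r$ common directions orthogonal to all $u_i,v_i$. Such directions exist because $d+r\le p$.

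\subsubsection{Proof of Theorem~\ref{thm:pca}}
Let $\omega(R)=\min\{\eta\max\{R,R^2\},\sqrt\eta R\}$. Then $\omega(R^\star)=\rho$, and $\omega(R)/R$ is nondecreasing.

Two projectors at Frobenius distance $R$ are at operator distance at most $\min\{1,R\}$. So \eqref{eq:spectral} gives $\nu_k(\Delta)\ge\frac12\beta\omega(R)$. For a confusable pair this implies $\omega(R)\lesssim\rho$, hence $R\lesssim R^\star$. We always have $R\le\sqrt{2d}$, and the upper bound follows.

For the lower bound, let $0<R\le\sqrt d$. Take $(r,\sigma)=(1,R)$ if $R\le1$, and $(r,\sigma)=(\lfloor R^2\rfloor,1)$ otherwise. The distance in \eqref{eq:pair} is then at least $R$. Let the $u_i,v_i$ be the normalized indicators of $2r$ disjoint sets of size $q=\lfloor p/(2r)\rfloor\ge p/(4r)$. The matrix $X=[u_1,\dots,u_r]$ has $\|X\|_{(k)}^2\le\min\{r,k^2/q\}\le4\eta r$, and so does its counterpart for the $v_i$. By Lemma~\ref{lem:hessian}(a) and \eqref{eq:heat},
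\[
\TV_k(\cN_{I+\beta P_+},\cN_{I+\beta P_-})\lesssim\beta\sigma\eta r .
\]
If $\eta r>1$, the right side improves to $\beta\sigma\sqrt{\eta r}$. For $\eta=1$ this is Lemma~\ref{lem:hessian}(b). For $\eta<1$ it is Lemma~\ref{lem:blocks}, since $2\eta r\le\tau^2\le4\eta r$. In all cases $\TV_k\lesssim\beta\omega(R)$. The pair is therefore confusable for $R=\min\{\sqrt d,cR^\star\}$ with a small absolute constant $c$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lr}}
On $\cS$ the target $\theta^\star$ is bounded, and it is Lipschitz in the operator norm. By \eqref{eq:spectral}, $\nu_k(\Delta)\ge\frac12\eta\|\Delta\|$, which gives the upper bound over $\cS$. If $\Sigma_{xx}=I$, then $\theta^\star=\Sigma_{xy}$. Give weight $1$ to the response and weight $\eta/2$ to each covariate. Let $U=\frac12(ue_p^\top+e_pu^\top)$, where $u$ is the unit vector along $\Delta_{xy}$. This is a witness, so $\nu_k(\Delta)\gtrsim\sqrt\eta\|\Delta_{xy}\|$.

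For the lower bounds, let $u$ be the normalized indicator of the covariates, so that $\|u\|_{(k)}^2\le2\eta$, and let $\sigma\le\frac14$. Consider the two pairs
\[
I\pm\sigma(ue_p^\top+e_pu^\top)\qquad\text{and}\qquad I+\tfrac14(ue_p^\top+e_pu^\top)\pm\sigma uu^\top .
\]
Both lie in $\cS$, and the first has identity design. Their targets are $\pm\sigma u$ and $u/(4\pm4\sigma)$, at distance $\asymp\sigma$ in each case. Lemma~\ref{lem:hessian}(a) gives $\TV_k\lesssim\sigma\sqrt\eta$ and $\TV_k\lesssim\sigma\eta$, respectively. Take the largest $\sigma\le\frac14$ for which the relevant bound is at most $\lambda$. \qed

\subsubsection{Proof of Theorem~\ref{thm:online}}
\emph{Upper bound.} The learner observes a uniformly random set $S$ of $k$ coordinates. Given two projectors at distance $R$, with covariance difference $\Delta$, we build two statistics of $(S,x_S)$. Each is bounded by $O(p^2)$, and its average over $S$ is a test in $\cF_k$.

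The first comes from Algorithm~\ref{alg:test} at order $2$. By \eqref{eq:spectral}, that test separates the two expectations by $\gtrsim\min\{1,\beta R^2/p\}$. By Lemma~\ref{lem:F}, it has the form $\sum_{i<j}f_{ij}(x_i,x_j)$ with $|f_{ij}|\lesssim1$. We use the statistic $\binom p2\binom k2^{-1}\sum_{\{i,j\}\subseteq S}f_{ij}$.

For the second, let $\Delta_S$ be the principal submatrix on $S$, and let $\mathcal G=\{S:\|\Delta_S\|_F\ge\frac k{2p}\|\Delta\|_F\}$. Since $\E\|\Delta_S\|_F^2\ge\frac{k^2}{2p^2}\|\Delta\|_F^2$ and $\|\Delta_S\|_F\le\|\Delta\|_F$, we have $\mathbb P(\mathcal G)\ge p^{-2}$. For $S\in\mathcal G$, Theorem~\ref{thm:main} in dimension $k$ supplies $f_S(x_S)\in[-1,1]$ whose expectation increases by $\gtrsim\min\{1,\beta Rk/p\}$ from the first Gaussian to the second. We use the statistic $\mathbf 1\{S\in\mathcal G\}f_S/\mathbb P(\mathcal G)$.

Now apply the minimum distance method \cite{yat}. Take a Frobenius $\lambda$-net of the projectors, of log-cardinality $O(p^2\log(p/\lambda))$, and average both statistics over the stream for every pair of net points. By Hoeffding's inequality and $N\ge(p/\lambda)^7$, with probability $2/3$ all averages are within $\lambda$ of their expectations. Contamination moves each expectation by at most $2\lambda$. Replacing $P^\star$ by its nearest net point $P_0$ moves it by $O(\lambda)$, by Lemma~\ref{lem:hessian}(b). Output the net point $\widehat P$ whose clean expectations have the smallest maximal discrepancy from the averages. Then both tests for the pair $(\widehat P,P_0)$ have separation $O(\lambda)$. So $\|\widehat P-P_0\|_F\lesssim\mathcal E$, and also $\|P_0-P^\star\|_F\le\lambda\le\mathcal E$.

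\emph{Lower bound.} Let $q$ be the largest power of two not exceeding $p$, and let $r\le\min\{d,q/2\}$. In \eqref{eq:pair}, take the $u_i,v_i$ to be $2r$ distinct random columns of the normalized $q\times q$ Walsh--Hadamard matrix, padded with zeros. Both $\Pi_\pm$ have diagonal entries $r/q$ on the first $q$ coordinates. Hence $\Pi_+-\Pi_-=O_+-O_-$, where $O_\pm$ are the off-diagonal parts. Each off-diagonal entry of the $q\times q$ block is $1/q$ times the sum, over $r$ random columns, of one of the $q-1$ nontrivial characters. By Hoeffding's inequality for sampling without replacement, we can fix the columns so that all entries of $O_\pm$ are at most $\delta=\sqrt{2r\log(4q)}/q$ in absolute value.

Set $t_0=\min\{q/(2r),1/(16k\delta)\}$. For $O\in\{O_+,O_-\}$ and $t\in[0,t_0]$, the law $\Gamma_t=\cN_{I+tO}$ is well defined, because $O\succeq-(r/q)I$. Let $|f|\le1$ depend on a set $S$ of $k$ coordinates, and let $\kappa_j$ be the eigenvalues of $O_S$. For complex $|t|\le4t_0$ we have $\sum_j|t\kappa_j|^2\le\frac1{16}$. The marginal density of $\Gamma_t$ on $S$ extends analytically to this disc, where its $L^1$ norm is
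\[
\prod_j\Big(\frac{|1+t\kappa_j|}{\mathrm{Re}(1+t\kappa_j)}\Big)^{1/2}\le\exp\Big(\frac49\sum_j|t\kappa_j|^2\Big)\le2 .
\]
By Cauchy's estimates, on $[0,t_0]$ the function $\Gamma_tf$ is within $4^{-n}$ of its Taylor polynomial of degree $n$. Take $n=\lceil\log N\rceil$, so that $4^{-n}\le1/N$.

By Markov's inequality and the Hahn--Banach theorem, some signed measure $\mu$ on $[0,t_0]$ with $\|\mu\|\le2n^2/t_0$ represents the derivative at $0$ on polynomials of degree at most $n$. Let $A_\pm=\int\Gamma_t\,d\mu(t)$ and $\dot\Gamma_\pm=\frac d{dt}\Gamma_t|_{t=0}$, for $O=O_\pm$. Then $A_\pm$ has total mass zero and norm at most $\|\mu\|$. Each $k$-dimensional marginal of $\dot\Gamma_\pm-A_\pm$ has norm at most $\|\mu\|/N$.

Let $\Sigma_t\succeq I$ interpolate linearly between $I+\beta P_-$ and $I+\beta P_+$. The heat equation gives
\[
\cN_{I+\beta P_+}-\cN_{I+\beta P_-}=\beta\sigma(\dot\Gamma_+-\dot\Gamma_-)*\Xi,\qquad\Xi=\int_0^1\cN_{\Sigma_t-I}\,dt .
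\]
Suppose that $\beta\sigma\|\mu\|\le\lambda$, and put $A=\beta\sigma(A_+-A_-)*\Xi$. Convolution with the probability measure $\Xi$ increases neither the norm of a measure nor those of its marginals. So $\|A\|\le2\lambda$, and the construction leading to \eqref{eq:mix} gives two mixtures whose $k$-dimensional marginals are within total variation distance $\lambda/N$. Coupling the observations one sample at a time, the learner's two transcripts agree with probability at least $1-\lambda$. Under one of the two mixtures, it therefore errs by at least $\sigma\sqrt{r/2}$ with probability at least $(1-\lambda)/2>1/3$.

The supposition holds whenever $\sigma\max\{r,k\sqrt{r\log p}\}\le a:=c\rho p/\log^2N$, for a small absolute constant $c$. Let
\[
R=\min\big\{\sqrt d,\ \sqrt a,\ a/(k\sqrt{\log p})\big\}.
\]
Take $(r,\sigma)=(1,R)$ if $R\le1$, and $(r,\sigma)=(\min\{\lfloor R^2\rfloor,q/2\},1)$ otherwise. In both cases the supposition holds and $\sigma\sqrt r\gtrsim R\gtrsim\mathcal E/\log^{5/2}N$. \qed

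\section{Conclusions}
We characterized the covariance information that survives contamination when Gaussian data are examined $k$ coordinates at a time, and we derived the optimal errors of PCA and regression. For ORL, a better pairwise base learner cannot improve the order $\lambda\sqrt p$ in regression, and it cannot tolerate an outlier fraction beyond order $d/p$ in PCA. The lower bounds also apply to any sub-Gaussian class containing our models. The upper bounds use Gaussianity and bounded conditioning, and the estimators are not claimed to be computationally efficient. Removing these restrictions remains open.

\end{document}
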